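# A Short Convergence Proof for Distributed SignSGD With Sign Dropouts

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper gives a short proof of the $O(1/\sqrt{MT})$ convergence theorem of Phong and Phuong for DROPSIGNSGD with $M$ workers and $T$ iterations. Measured in one norm over the whole run, the momentum, the worker errors and the server error all obey the same one-line estimate. The proof needs no bound on the gradients, and it recovers the original constants when such a bound is available. Like the original proof, it requires the sign steps to contract uniformly along the run. The published statement leaves this condition implicit, and we show that the statement is false if the condition is simply omitted. We also prove the rate from the four published assumptions alone when the error-learning rate is large enough and the keep probabilities are bounded below.

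**INDEX TERMS** Distributed SGD, sign compression, error feedback, Nesterov momentum, non-convex optimization.

## I. INTRODUCTION

### A. BACKGROUND

When a model is trained on many machines, exchanging gradients can cost more than computing them. The algorithm DROPSIGNSGD of Phong and Phuong [1] therefore transmits only a random subset of signs, both to and from the server. Each machine subtracts $c$ times its message from the vector it meant to send, and stores the remainder for the next iteration. The constant $c$ is called the error-learning rate.

Theorem 1 of [1] states that a suitable learning rate gives
$$\min_{t<T}\mathbf E\|\nabla f(x_t)\|^2\le O\big(1/\sqrt{MT}\big).$$
Its proof rests on eight lemmas. Most of the work goes into recursions for squared errors, each with a tuned Young inequality, and into double sums produced by the momentum.

### B. OUR CONTRIBUTIONS

We show that those recursions and sums can be avoided. Our results are compared with [1] in Table 1.

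- Theorem 1 is the theorem of [1], under weaker hypotheses than its proof uses. The whole argument is in Section III. It consists of a standard descent step and a one-line lemma applied three times.
- Proposition 1 explains why we state a contraction condition that [1] uses but does not list. With only the four listed assumptions and an arbitrary $c$, the algorithm can fail for every learning rate.
- Theorem 2 proves the rate without any contraction condition, for large $c$.

The proof of Theorem 1 does not use the other two results.

**TABLE 1.** Comparison of convergence proofs.

| Result | Lemmas | Bounded gradient | Uniform contraction |
|---|---|---|---|
| Phong-Phuong [1] | 8 | needed | on every sample path |
| Theorem 1 | 2 | not needed | in mean square |
| Theorem 2 (large $c$) | 1 | needed | not needed |

Section II lists the assumptions, Section III proves the main theorem, and Section IV examines the contraction condition.

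### C. RELATED WORKS

Error feedback goes back to [2]. Its analysis through a corrected iterate is due to [3], [4], following the perturbed iterates of [5]. Zheng *et al.* [6] treated two-way compression with Nesterov momentum, and [1] follows their scheme. We use the same corrected iterate as [1] and claim no novelty for the descent step. We know of no other convergence proof for DROPSIGNSGD.

Tang *et al.* [7] analyze two-way compression without momentum, taking bounded errors as a hypothesis. Stich and Karimireddy [8] remove the gradient bound for one worker without momentum, by absorbing the summed errors into the descent term. We use that idea too.

Unsquared norms of error buffers appear in [9], which bounds first moments of uplink and downlink errors, and in [10], which treats a different momentum scheme. Our norm also averages over time, so no recursion is left to solve. This is the small-gain argument of control theory [11].

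Theorem 2 uses Lindley's queue [12], Kingman's second-moment argument [13], and an exponential drift bound as in [14]. That a one-bit quantizer is stable when its step dominates its input is familiar from sigma-delta modulation [15]. Proposition 1 is in the style of fluid instability proofs for queueing networks [16].

## II. MATHEMATICAL ASSUMPTIONS

Let $f(x)=\mathbf E_\xi[\ell(x,\xi)]$ on $\mathbb R^d$, and let $g_{t,i}$ be the stochastic gradient of worker $i$ at $x_t$. We write $\mathbf E_t$ for expectation given everything before iteration $t$. A bar denotes the average over workers, as in $\bar g_t=\frac1M\sum_i g_{t,i}$. The assumptions of [1] are as follows.

**Assumption 1:** $f^\star=\inf f$ is finite and $\nabla f$ is $L$-Lipschitz. Hence $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.

**Assumption 2:** $\mathbf E_t g_{t,i}=\nabla f(x_t)$ and $\mathbf E_t\|g_{t,i}-\nabla f(x_t)\|^2\le\sigma^2$.

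**Assumption 3:** $\|\nabla f(x_t)\|\le\omega$. When this holds, we put $G^2=\sigma^2+\omega^2$.

**Assumption 4:** Given the past, the $M$ vectors $g_{t,i}-\nabla f(x_t)$ are independent.

For a sequence $v=(v_t)$ of random vectors, define
$$\|v\|_T=\Big(\frac1T\sum_{t=0}^{T-1}\mathbf E\|v_t\|^2\Big)^{1/2}.$$
This is an $L^2$ norm, so it satisfies the triangle inequality. We will bound
$$A=\|\nabla f(x)\|_T^2\ \ge\ \min_{t<T}\mathbf E\|\nabla f(x_t)\|^2 .$$
Writing $g_i$ for the sequence $(g_{t,i})_t$, Assumptions 2 and 4 give
$$\|g_i\|_T^2\le A+\sigma^2,\qquad \|\bar g\|_T^2\le A+\sigma^2/M. \tag{1}$$

## III. THE ALGORITHM AND ITS MATHEMATICAL CONVERGENCE

The map $\mathsf{sign}_\beta$ takes componentwise signs and multiplies each by a fresh independent mask bit, which equals 1 with probability $\beta$ and 0 otherwise.

**Algorithm 1** (DROPSIGNSGD [1] with constant rates). Fix $\eta,c>0$ and $0\le\mu<1$. Start from $x_0$ and $m_{-1,i}=e_{0,i}=\tilde e_0=0$. For $t=0,\dots,T-1$:
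$$
\begin{aligned}
&\text{worker } i: && m_{t,i}=\mu m_{t-1,i}+g_{t,i}, && p_{t,i}=\mu m_{t,i}+g_{t,i}+e_{t,i},\\
& && \Delta_{t,i}=\mathsf{sign}_{\beta_{t,i}}(p_{t,i}), && e_{t+1,i}=p_{t,i}-c\Delta_{t,i};\\
&\text{server:} && \tilde p_t=c\bar\Delta_t+\tilde e_t, && \tilde\Delta_t=\mathsf{sign}_{\tilde\beta_t}(\tilde p_t),\\
& && \tilde e_{t+1}=\tilde p_t-c\tilde\Delta_t;\\
&\text{model:} && x_{t+1}=x_t-\eta\tilde\Delta_t .
\end{aligned}
$$

Since $\|x_t-x_0\|\le\eta t\sqrt d$, all these vectors have finite second moments under Assumptions 1 and 2.

**The contraction condition.** If $\mathcal I$ is the set of nonzero components of $\mathsf{sign}_\beta(p)$, then
$$\|p-c\,\mathsf{sign}_\beta(p)\|^2=\|p\|^2-c\sum_{j\in\mathcal I}(2|p_j|-c).$$
So a sign step shrinks $\|p\|^2$ by some factor $1-\delta$ when the kept entries have mean magnitude above $c/2$. This is Lemma 1 of [1], and it concerns one vector and one mask. Lemma 2 of [1] then takes $\delta$ (workers) and $\tilde\delta$ (server) to be minima over the run, and the final $O(\cdot)$ treats them as positive constants. With $\rho=\sqrt{1-\delta}$ and $\tilde\rho=\sqrt{1-\tilde\delta}$, we need this premise only in mean square:
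$$\mathbf E\|e_{t+1,i}\|^2\le\rho^2\,\mathbf E\|p_{t,i}\|^2,\qquad \mathbf E\|\tilde e_{t+1}\|^2\le\tilde\rho^2\,\mathbf E\|\tilde p_t\|^2\qquad(t<T,\ 1\le i\le M). \tag{C}$$

We use the abbreviations
$$\gamma=\frac{\eta}{c(1-\mu)},\qquad \lambda=\frac{\mu^2}{1-\mu},\qquad D=\frac{2(f(x_0)-f^\star)}{\gamma T}+\frac{L\gamma\sigma^2}{M}.$$
The total stored update and the corrected iterate are
$$r_t=\lambda\bar m_{t-1}+\bar e_t+\tilde e_t,\qquad z_t=x_t-\gamma(1-\mu)r_t .$$

**Lemma 1 (Descent):** *Under Assumptions 1, 2 and 4,*
$$(2-L\gamma)A\le D+\frac{2L}{T}\sum_{t<T}\mathbf E\big[\|\nabla f(x_t)\|\,\|x_t-z_t\|\big].$$

*Proof:* The momentum update gives
$$\lambda m_{t,i}+p_{t,i}=\lambda m_{t-1,i}+e_{t,i}+\frac{g_{t,i}}{1-\mu}. \tag{2}$$
Averaging over $i$ and using the two error updates, we get
$$r_{t+1}=r_t+\frac{\bar g_t}{1-\mu}-c\tilde\Delta_t. \tag{3}$$
Hence $z_{t+1}=z_t-\gamma\bar g_t$, with $z_0=x_0$. By smoothness,
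$$\mathbf E_tf(z_{t+1})\le f(z_t)-\gamma\langle\nabla f(z_t),\nabla f(x_t)\rangle+\frac{L\gamma^2}{2}\mathbf E_t\|\bar g_t\|^2,$$
and the inner product is at least $\|\nabla f(x_t)\|^2-L\|\nabla f(x_t)\|\,\|x_t-z_t\|$. Take expectations, sum over $t<T$, multiply by $2/(\gamma T)$, and use (1) and $f(z_T)\ge f^\star$. ∎

**Lemma 2 (Buffer Bound):** *Let $0\le q<1$, $s_0=0$, and $\mathbf E\|s_{t+1}\|^2\le q^2\,\mathbf E\|u_t+s_t\|^2$ for $t<T$, all moments being finite. Then*
$$\|u+s\|_T\le\frac{\|u\|_T}{1-q},\qquad \|s\|_T\le\frac{q\,\|u\|_T}{1-q}.$$

*Proof:* Summing over $t$ gives $\|s\|_T\le q\|u+s\|_T$, so $\|u+s\|_T\le\|u\|_T+q\|u+s\|_T$. ∎

**Theorem 1 (Convergence of DROPSIGNSGD):** *Let Assumptions 1, 2 and 4 hold, and let (C) hold with $\rho,\tilde\rho<1$. Put*
$$\kappa=\frac{\rho+\tilde\rho}{(1-\rho)(1-\tilde\rho)},\qquad K=\lambda+\kappa .$$
*If $L\gamma(1+K)\le\frac12$, then*
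$$\min_{t<T}\mathbf E\|\nabla f(x_t)\|^2\le A\le\frac{4(f(x_0)-f^\star)}{\gamma T}+\frac{2L\gamma\sigma^2}{M}+2(L\gamma K\sigma)^2. \tag{4}$$
*In particular, $\eta=\sqrt{M/T}$ gives the rate $O(1/\sqrt{MT})$ for large $T$.*

*Proof of Theorem 1:* Let $S=\sqrt{A+\sigma^2}/(1-\mu)$, so that $\|g_i\|_T\le(1-\mu)S$ by (1). A gradient passes through three buffers, and we apply Lemma 2 to each.

1. *Momentum:* take $u=g_i$, $s_t=\mu m_{t-1,i}$ and $q=\mu$. Then $\|m_i\|_T\le S$, and so $\|\mu m_i+g_i\|_T\le S$.
2. *Worker:* take $u=\mu m_i+g_i$, $s=e_i$ and $q=\rho$. Then $\|p_i\|_T\le\frac{S}{1-\rho}$ and $\|e_i\|_T\le\frac{\rho S}{1-\rho}$. Since $c\Delta_{t,i}=p_{t,i}-e_{t+1,i}$, (C) also gives $\|c\Delta_i\|_T\le\frac{1+\rho}{1-\rho}S$.
3. *Server:* take $u=c\bar\Delta$, $s=\tilde e$ and $q=\tilde\rho$. Then $\|\tilde e\|_T\le\frac{\tilde\rho}{1-\tilde\rho}\cdot\frac{1+\rho}{1-\rho}S$.

Adding the three parts of $r$ gives $\|r\|_T\le KS$, that is, $\|x-z\|_T^2\le\gamma^2K^2(A+\sigma^2)$. By Lemma 1 and $2ab\le a^2+b^2$,
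$$(1-L\gamma)A\le D+L^2\|x-z\|_T^2\le D+(L\gamma K)^2(A+\sigma^2). \tag{5}$$
As $L\gamma+(L\gamma K)^2\le\frac12$, this proves (4).

For $\eta=\sqrt{M/T}$, the condition on $\gamma$ holds once $T/M$ exceeds a constant. Then (4) is $O(1/\sqrt{MT}+M/T)$, as is the final bound of [1], and $M/T\le1/\sqrt{MT}$ for $T\ge M^3$. ∎

**Remark (The constants of [1]).** The explicit inequality of [1] also follows, over its whole range $L\gamma\le(1-\mu)/2$. Under Assumption 3 we have $A+\sigma^2\le G^2$. Applying step 1 to $\bar g$ as well gives
$$\|x-z\|_T^2\le2\gamma^2\lambda^2(A+\sigma^2/M)+2\gamma^2\kappa^2G^2.$$
In that range, $L\gamma+2(L\gamma\lambda)^2\le(1-\mu+\mu^4)/2\le\frac12$. So the first inequality of (5) yields
$$A\le 2D+4L^2\gamma^2\big(\lambda^2\sigma^2/M+\kappa^2G^2\big).$$
This is the last display in the proof of [1, Theorem 1], with $\kappa^2$ in place of its constant $U$. Using $\frac1{1-\rho}=\frac{1+\rho}\delta$ and $(1+\rho)^2\le2(2-\delta)$, and likewise for $\tilde\rho$, we have
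$$\kappa^2\le\frac{2\rho^2}{(1-\rho)^2}+\frac{2\tilde\rho^2(1+\rho)^2}{(1-\tilde\rho)^2(1-\rho)^2}\le\frac{4(1-\delta)(2-\delta)}{\delta^2}+\frac{16(1-\tilde\delta)(2-\tilde\delta)(2-\delta)^2}{\tilde\delta^2\delta^2}=U.$$

## IV. THE ROLE OF THE CONTRACTION CONDITION

### A. FAILURE UNDER ASSUMPTIONS 1-4 ALONE

Neither (C) nor the conclusion of Theorem 1 follows from the listed assumptions for an arbitrary $c$.

**Proposition 1 (Non-convergence):** *Let $c>0$, $\mu=0$, $\beta_{t,i}=1$ and $\tilde\beta_t=\frac12$. There is a problem on $\mathbb R^2$ satisfying Assumptions 1-4, with a fixed starting point, such that*
$$\mathbf E\|\nabla f(x_t)\|^2\ge\varepsilon_0c^2\qquad\text{for all }\eta>0,\ M\ge1,\ t\ge0,$$
*where $\varepsilon_0>0$ is an absolute constant.*

The proof is at the end of the paper. In this example the server keeps fewer signs than the workers, which is not the case in the experiments of [1].

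### B. CONVERGENCE FOR A LARGE ERROR-LEARNING RATE

A message removes at most $c$ from each coordinate of an error. If $c$ is large, errors drain faster than gradients arrive, and no contraction is required.

**Theorem 2 (Convergence Without Contraction):** *Let Assumptions 1-4 hold, let all keep probabilities be at least $\beta>0$, and let $c\ge c_0=\frac{8G}{\beta(1-\mu)}$. If $L\gamma\le\frac12$, then*
$$A\le 2D+2L\gamma\sqrt d\,\omega G\,\frac{c_0}{c}+\frac{128L^2\gamma^2dc^2}{\beta^2}. \tag{6}$$
*In particular, for $c\ge Mc_0$, the choice $\gamma=\sqrt{M/T}$ gives $A=O(1/\sqrt{MT})$ whenever $T\ge\max\{4L^2M,\,c^4M^3\}$. The implied constant does not depend on $M$, $T$ or $c$.*

The proof follows the conclusion. From Section III it uses only Lemma 1 and identities (2) and (3).

## V. CONCLUSION

The convergence theorem of [1] reduces to one descent inequality and three uses of a one-line buffer bound. The contraction premise of the original proof cannot simply be deleted, but it can be replaced by lower bounds on the error-learning rate and the keep probabilities. We have not settled whether every $c>0$ works when the keep probabilities are constant and the server's is at least the workers'.

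## PROOF OF THEOREM 2

Put $V=G/(1-\mu)$, $\theta=\beta c/4\ge2V$, and $v_{t,i}=\|g_{t,i}\|/(1-\mu)$. Then $\mathbf E_tv_{t,i}^2\le V^2$.

*Step 1: a queue for the gradients.* Let $W_{0,i}=0$ and $W_{t+1,i}=\max\{0,\,W_{t,i}+v_{t,i}-\theta\}$. Then $W_{t+1,i}^2+2\theta W_{t+1,i}\le(W_{t,i}+v_{t,i})^2$. Taking expectations and summing gives $2(\theta-V)\sum_{t<T}\mathbf EW_{t,i}\le TV^2$, so
$$\frac1T\sum_{t<T}\mathbf EW_{t,i}\le\frac{V^2}{\theta}=\frac{Vc_0}{2c}. \tag{7}$$
Let $B_{t,i}=W_{t,i}+\theta/(1-\mu)+c$. We have
$$B_{t+1,i}\ge B_{t,i}+v_{t,i}-\theta,\qquad \lambda\|m_{t-1,i}\|+c\le B_{t,i}. \tag{8}$$
The second inequality follows by induction from $\lambda\|m_{t,i}\|\le\mu\lambda\|m_{t-1,i}\|+v_{t,i}$.

*Step 2: comparing the errors with the queue.* For real $n,p$ and $b\in\{0,1\}$,
$$|n+p-cb\,\mathsf{sign}(p)|\le\max\{|n|+c,\ |n+p|-cb\}. \tag{9}$$
Indeed, suppose that the left side exceeds $|n|+c$. By symmetry, assume that the expression inside it is positive. Then $p-cb\,\mathsf{sign}(p)>c$, so $p>0$ and the left side equals $n+p-cb$.

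For the rest of this step, fix one coordinate, with mask bits $b_{t,i}$ and $\tilde b_t$. Let $h_{t,i}=\lambda m_{t-1,i}+e_{t,i}$. Apply (9) to $(n,p)=(\lambda m_{t,i},p_{t,i})$ and to $(n,p)=(\bar h_{t+1},\tilde p_t)$. By (2), (3) and (8),
$$
\begin{aligned}
|h_{t+1,i}|&\le\max\{B_{t+1,i},\ |h_{t,i}|+v_{t,i}-cb_{t,i}\},\\
|r_{t+1}|&\le\max\{|\bar h_{t+1}|+c,\ |r_t|+\bar v_t-c\tilde b_t\}.
\end{aligned}
$$
Set $X_{t,i}=\exp\frac{|h_{t,i}|-B_{t,i}}{c}$ and $Y_t=\exp\frac{|r_t|-\bar B_t-c}{c}$. Both start below 1. By (8) and convexity of the exponential,
$$X_{t+1,i}\le1+X_{t,i}\exp(\tfrac\beta4-b_{t,i}),\qquad Y_{t+1}\le\bar X_{t+1}+Y_t\exp(\tfrac\beta4-\tilde b_t).$$
Each mask bit $b$ of iteration $t$ satisfies
$$\mathbf E_t\exp(\tfrac\beta4-b)\le(1-\tfrac\beta2)\exp(\tfrac\beta4)\le\exp(-\tfrac\beta4)\le1-\tfrac\beta5 .$$
By induction, $\mathbf EX_{t,i}\le5/\beta$ and $\mathbf EY_t\le25/\beta^2$. Since $\ln y\le\sqrt y$,
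$$|r_t|\le\bar W_t+\Big(2c+\frac{\theta}{1-\mu}+c\sqrt{Y_t}\Big),$$
and the bracket has root mean square at most $\frac{8c}{\beta(1-\mu)}$.

*Step 3: descent.* Collecting the $d$ coordinates gives
$$\|x_t-z_t\|\le\gamma(1-\mu)\sqrt d\,\bar W_t+R_t,\qquad\text{where }\ \mathbf ER_t^2\le64\gamma^2dc^2/\beta^2 .$$
By Assumption 3,
$$2L\|\nabla f(x_t)\|\,\|x_t-z_t\|\le2L\omega\gamma(1-\mu)\sqrt d\,\bar W_t+\|\nabla f(x_t)\|^2+L^2R_t^2 .$$
Substituting into Lemma 1 and using (7) and $1-L\gamma\ge\frac12$ proves (6). ∎

## PROOF OF PROPOSITION 1

Define $\phi\ge0$ by $\phi(0)=0$ and $\phi'(x)=\max\{-1,\min\{x,12\}\}$. Take
$$f(x)=c\,\phi(x^{(1)})+c\,\phi(x^{(2)}),\qquad x_0=(-N,-3N),$$
with exact gradients, where $N$ is a large absolute integer. Assumptions 1-4 hold, and all workers act identically. Dividing gradients and errors by $c$, we may assume $c=1$.

We show that, with probability bounded below, the two coordinates are never both above $-1$. All constants in $O(\cdot)$ below are absolute.

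*One coordinate.* Consider the coordinate starting at $-k$, where $k\in\{N,3N\}$. With $y_t=x_t/\eta$ and server mask bits $b_t$, its dynamics are
$$
\begin{aligned}
y_{t+1}&=y_t-b_t\,\mathsf{sign}(\tilde p_t),\\
p_{t+1}&=p_t-\mathsf{sign}(p_t)+\phi'(\eta y_{t+1}),\\
\tilde p_{t+1}&=\tilde p_t-b_t\,\mathsf{sign}(\tilde p_t)+\mathsf{sign}(p_{t+1}).
\end{aligned}
$$
We work on the event that $b_t=0$ for $t<k$ and that $|\sum_{t=k}^{k+n-1}(b_t-\frac12)|\le2n^{2/3}$ for all $n\ge1$. By Hoeffding's inequality, its probability is at least $2^{-k}\big(1-\sum_{n\ge1}2\exp(-8n^{1/3})\big)\ge2^{-k-1}$.

*One oscillation.* Suppose that $x$ enters $(-1,\infty)$ at a time $\tau\in[k,20a]$, with $|p_\tau|\le13$ and $\tilde p_\tau=-3a$. Put $\epsilon=1+1/\eta+a^{2/3}$ and suppose that $\epsilon/a$ is sufficiently small. On every subinterval of $[\tau,100a]$, the mask bits sum to half its length plus $O(\epsilon)$. Starting from $(0,-3a,0)+O(\epsilon)$, the state $(p,\tilde p,y)$ then follows Table 2, with an error $O(\epsilon)$ in each duration and end state.

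**TABLE 2.** One oscillation of $(p,\tilde p,y)$.

| Signs | Increment with $b_t$ replaced by $\frac12$ | Duration | End state |
|---|---|---|---|
| $(+,-,+)$ | $(11,\ \frac32,\ \frac12)$ | $2a$ | $(22a,\ 0,\ a)$ |
| $(+,+,+)$ | $(11,\ \frac12,\ -\frac12)$ | $2a$ | $(44a,\ a,\ 0)$ |
| $(+,+,-)$ | $(-2,\ \frac12,\ -\frac12)$ | $22a$ | $(0,\ 12a,\ -11a)$ |
| $(-,+,-)$ | $(0,\ -\frac32,\ -\frac12)$ | $8a$ | $(0,\ 0,\ -15a)$ |
| $(-,-,-)$ | $(0,\ -\frac12,\ \frac12)$ | $30a$ | $(0,\ -15a,\ 0)$ |

Outside the window $-1<x<12$, each row is read directly from the dynamics. All increments are $O(1)$, so it remains to check that each transition happens once and takes $O(\epsilon)$ steps.

- Whenever $x$ meets the window, $|\tilde p|\ge a-O(\epsilon)$. So $y$ is monotone there and crosses in $O(\epsilon)$ steps.
- While $x\ge12$, $p$ gains at least 11 per step, so it is positive after $O(\epsilon)$ steps. While $x\le-1$, a positive $p$ decreases until it lands in $(-2,0)$, and then stays constant.
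- While $\mathsf{sign}(p)$ is constant and nonzero, $\tilde p$ moves monotonically in that direction and does not rest at zero.

Thus $x$ stays above $-1$ for $4a+O(\epsilon)$ steps. It next enters $(-1,\infty)$ at time $\tau+64a+O(\epsilon)$, with $|p|\le13$ and with $a$ replaced by $5a+O(\epsilon)$.

*All oscillations.* Initially $p=-1$. After the $k$ dropped messages, $\tilde p=-k-1$, and the state then moves as in the last row of the table. So the first entry has amplitude $a$ and time $\tau$ equal to
$$\alpha=\tfrac k3(1+1/\eta)\qquad\text{and}\qquad t_0=k(1+2/\eta)\in[3\alpha,6\alpha],$$
up to relative errors $O(N^{-1/3})$.

If $a$ is within a factor 2 of $5^n\alpha$, then $\epsilon/a=O((5^nN)^{-1/3})$, uniformly in $\eta$. These relative errors are summable in $n$. For large $N$, induction therefore shows that oscillation $n\ge0$ has amplitude $5^n\alpha$ and starts at time
$$t_n=t_0+16(5^n-1)\alpha\in[3\cdot5^n\alpha,\ 16\cdot5^n\alpha],$$
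both up to relative errors $O(N^{-1/3})$. This also maintains the requirement $\tau\le20a$. Hence $x_t>-1$ only in the intervals $I_n=[t_n,\ t_n+4\cdot5^n\alpha]$, with endpoints moved by $O(N^{-1/3}5^n\alpha)$.

*Two coordinates.* Let $\alpha$, $t_n$ and $I_n$ refer to $k=N$. The intervals for $k=3N$ are then $3I_n$, and
$$3t_n\ge t_n+6\cdot5^n\alpha,\qquad 3(t_n+4\cdot5^n\alpha)\le t_{n+1}-20\cdot5^n\alpha .$$
So $3I_n$ lies between $I_n$ and $I_{n+1}$, at distance at least $2\cdot5^n\alpha$ from both. For large $N$, the perturbed intervals remain disjoint.

The masks of the two coordinates are independent. With probability at least $\varepsilon_0=2^{-4N-2}$, therefore, at every time some coordinate is at most $-1$, and so $\|\nabla f(x_t)\|\ge1$ for all $t$. ∎

## REFERENCES

[1] L. T. Phong and T. T. Phuong, "Distributed SignSGD with improved accuracy and network-fault tolerance," *IEEE Access*, vol. 8, 2020, doi: 10.1109/ACCESS.2020.3032637.

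[2] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu, "1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs," in *Proc. Interspeech*, 2014.

[3] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," in *Proc. NeurIPS*, 2018.

[4] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," in *Proc. ICML*, 2019, arXiv:1901.09847.

[5] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, vol. 27, 2017.

[6] S. Zheng, Z. Huang, and J. T. Kwok, "Communication-efficient distributed blockwise momentum SGD with error-feedback," in *Proc. NeurIPS*, 2019, arXiv:1905.10936.

[7] H. Tang, X. Lian, C. Yu, T. Zhang, and J. Liu, "DoubleSqueeze: Parallel stochastic gradient descent with double-pass error-compensated compression," in *Proc. ICML*, 2019, arXiv:1905.05957.

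[8] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates," arXiv:1909.05350.

[9] H. Bai, J. Sun, S. Yang, B. Xue, and L. Zhang, "Communication-efficient agnostic federated learning via faster convergence and compression," 2026, arXiv:2609.36610, Appendix F.6.

[10] A. Moayedikia, "Dimension-free buffer bounds for compressed-momentum error feedback," 2026, arXiv:2611.25463.

[11] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Trans. Autom. Control*, vol. 11, 1966.

[12] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, vol. 48, 1952.

[13] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[14] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

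[15] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order," *Ann. of Math.*, vol. 158, 2003.

[16] A. N. Rybko and A. L. Stolyar, "Ergodicity of stochastic processes describing the operation of open queueing networks," *Probl. Inf. Transm.*, vol. 28, 1992.
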